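# The sample-size price of costs and probabilities in softmax models with free biases

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many samples can be saved by learning the decisions for one cost matrix instead of the posterior probabilities, or instead of the decisions for another cost matrix. We study distribution-free minimax risks in a well-specified softmax model with a fixed number of classes, free biases and an arbitrary family of scores. Assume that no decision is optimal for two different classes. If $m$ samples give excess cost $\varepsilon$, then $m/\varepsilon$ samples give the whole posterior with $L_1$ error $O(\varepsilon)$, and the factor $1/\varepsilon$ is sharp. Up to logarithms, the same sample size gives Kullback-Leibler risk $O(\varepsilon^2)$. Under a regularity condition, which holds generically and always for three classes, we also prove a dichotomy. A second cost matrix is either as easy as the first in every model, up to constants and a term $\sqrt{\log n/n}$, or it needs the full factor $1/\varepsilon$ in some model. The normals of the decision boundaries in logit coordinates decide which case occurs. Among ordinary misclassification costs, exactly those that depend only on the true class are always as easy as 0-1 classification.

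**Keywords** Cost-sensitive learning · Posterior class probabilities · Bregman divergence · Minimax rates · Learning reductions

## 1 Introduction

Optimal decisions depend on the posterior class probabilities only through their position relative to the decision boundaries. For this reason Santos-Rodríguez et al. (2009) designed multiclass Bregman divergences that concentrate their sensitivity on those boundaries, following work such as Buja et al. (2005) for two classes. Their premise is that estimating the rest of the posterior may be wasteful. We ask how wasteful it can be, and how the answer depends on the cost matrix.

Three lines of work bear on these questions:

1. *Comparisons of rates.* Devroye et al. (1996) showed a pointwise sense in which classification is easier than regression. Yang (1999) proved that the minimax rates agree for sufficiently rich binary models, although they differ for monotone functions. Finocchiaro et al. (2025) exhibit an advantage of cost-sensitive losses that is due to limited model capacity.
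2. *Combinatorial dimensions.* Kearns and Schapire (1994) distinguished learning a decision rule from learning a model of probability; see also Simon (1996) and Horváth and Lugosi (1998). Alon et al. (1997) showed that shattering at one level and at varying levels give dimensions within a factor of order $1/\varepsilon$. This is a combinatorial precursor of our factor, but the generic sample bounds in these dimensions lose further powers of $1/\varepsilon$.
3. *Reductions.* Reweighting the classes reduces binary cost-sensitive learning to ordinary classification (Elkan 2001; Zadrozny et al. 2003). With more classes it handles only special matrices (Zhou and Liu 2010). Probing (Langford and Zadrozny 2005; see also Tasche 2021) turns classifiers with regret $\varepsilon$ into a probability estimate with squared error $O(\varepsilon)$, and hence $L_1$ error $O(\sqrt\varepsilon)$.

We compare the tasks directly, with no assumption on the complexity of the model. We require only that its biases are free, that is, that it is closed under changes of the class priors.

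Suppose that a cost matrix with different optimal decisions for different classes can be learned at rate $n^{-a}$. Probing gives the rate $n^{-a/2}$ for the posterior. We obtain $n^{-a/(1+a)}$ and show that this is best possible. For a regular cost matrix we then identify exactly which other matrices can force the same loss of rate. In particular, the limitation of reweighting is statistical: unless misclassification costs depend only on the true class, there are models in which no algorithm learns them at the rate of ordinary classification.

Section 2 gives the setting and the results. Section 3 builds a posterior estimate from a decision learner, and Sect. 4 treats the cross entropy. Section 5 compares cost matrices and proves sharpness. Section 6 concludes.

## 2 Decision and estimation

### 2.1 Cost-sensitive decisions in a softmax model

There are $L\ge2$ classes and finitely many decisions. A cost matrix $C$ has rows $c_a$, where $c_{aj}\in[0,1]$ is the cost of decision $a$ for class $j$. For $p\ge0$ put

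$$h_C(p)=\min_a c_a\cdot p,\qquad D_C(p,a)=c_a\cdot p-h_C(p).$$

Thus $D_C$ is the Bregman divergence of the piecewise linear entropy $h_C$. It is the limiting form of the divergences of Santos-Rodríguez et al. (2009).

We take the observation space $\mathcal X$ countable to avoid questions of measurability. The symbol $\circ$ denotes the componentwise product.

**Definition 1** A *model* is a nonempty set $\mathcal F$ of maps from $\mathcal X$ to strictly positive probability vectors that is closed under $f\mapsto (w\circ f)/(w\cdot f)$ for every vector $w>0$.

Equivalently, $\mathcal F$ consists of the maps $\operatorname{softmax}(g(x)+b)$, where $g$ ranges over an arbitrary family and $b$ over $\mathbb R^L$.

A learner, possibly randomized, sees $n$ independent samples from $P(x,j)=\mu(x)f_j(x)$. The minimax regret and the minimax estimation error are

$$r_C(n)=\inf_{\hat a}\sup_{\mu,\ f\in\mathcal F}E\,D_C(f(X),\hat a(X)),\qquad e(n)=\inf_{\hat p}\sup_{\mu,\ f\in\mathcal F}E\,\|f(X)-\hat p(X)\|_1,$$

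where $X\sim\mu$ is a new observation. Deciding according to $\hat p$ shows that $r_C(n)\le e(n)$ for every $C$.

**Definition 2** The matrix $C$ is *separating* if no decision has minimum cost for two different classes.

A *standard* matrix is square, with zero diagonal and positive entries elsewhere. Such a matrix is separating. It is *class-weighted* if $c_{aj}$ depends only on $j$ for $a\ne j$. The MAP matrix has all these entries equal to one.

### 2.2 Normal directions of a cost matrix

A *cell* of $C$ is a set $\{p:D_C(p,a)=0\}$ of full dimension in the probability simplex. The cells cover the simplex. A *facet* is an intersection of two cells that has dimension $L-2$. If the cells belong to $a$ and $b$, the *normal* of the facet is $v=c_a-c_b$.

A normal has entries of both signs, and the relative interior of a facet consists of positive vectors. A connected set of positive probability vectors that meets no facet lies in the interior of one cell.

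**Definition 3** The *normal set* of $C$ is

$$\mathcal N(C)=\{\lambda\,v\circ p:\ \lambda\in\mathbb R,\ p\text{ lies in a facet with normal }v\}.$$

This is a finite union of polyhedral cones of zero-sum vectors, so it is closed. The vector $v\circ p$ is the normal to the boundary in the coordinates $\log p_j$. The construction is known in algebraic geometry as the logarithmic Gauss map (Kapranov 1991).

**Definition 4** A separating matrix is *regular* if each facet normal has either two or $L$ nonzero entries.

A separating matrix is regular if $L\le3$, or if no column has repeated entries. Class-weighted matrices and MAP classification with a reject option are also regular.

### 2.3 Main results

The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on the cost matrices involved, and on the exponents $\alpha,\beta$ where these appear. The symbol $\asymp$ means equality up to such constants.

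**Theorem 1** *Let $C$ be separating. For every model and all $m,n\ge1$,*

$$e(n)\le K\Big(r_C(m)+\frac mn\Big).\tag{1}$$

*The same bound therefore holds for $r_{C'}(n)$, for every cost matrix $C'$.*

At the price of logarithms, the bound extends to the Kullback-Leibler divergence and to posteriors outside the model.

**Theorem 2** *Let $C$ be separating, $n\ge2$ and $1\le m\le n$. For every model there is an estimator such that, under any joint distribution with any posterior $p$,*

$$E\,\mathrm{KL}(p(X)\|\hat p(X))\le2\inf_{f\in\mathcal F}E\,\mathrm{KL}(p(X)\|f(X))+K\Big(r_C(m)+\frac{m\log^4n}{n}\Big)^2 .$$

The next theorem identifies the changes of costs for which (1) is sharp.

**Theorem 3** *Let $C$ be separating and let $C'$ be any cost matrix.*

*(a) If $C$ is regular and $\mathcal N(C')\subseteq\mathcal N(C)$, then for every model and every $m\ge1$,*

$$r_{C'}(2m)\le K\Big(r_C(m)+\sqrt{\log(2m)/m}\Big).\tag{2}$$

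*(b) If $\mathcal N(C')\not\subseteq\mathcal N(C)$, then for every $\alpha>0$ there is a model with*

$$r_C(n)\asymp n^{-1/(\alpha+2)},\qquad r_{C'}(n)\asymp e(n)\asymp n^{-1/(\alpha+3)}.$$

In case (b), accuracy $\varepsilon$ takes of order $\varepsilon^{-\alpha-2}$ samples for $C$ and $\varepsilon^{-\alpha-3}$ for $C'$. By Theorem 1 this is the largest possible ratio. For posterior estimation, every intermediate ratio occurs as well.

**Theorem 4** *For $0<\alpha\le\beta\le\alpha+1$ there is a model in which $e(n)\asymp n^{-1/(\beta+2)}$, while $r_C(n)\asymp n^{-1/(\alpha+2)}$ for every separating $C$.*

### 2.4 Two-class subproblems

Fix a separating $C$, a number $\varepsilon>r_C(m)$, and a learner $\mathcal A$ that has expected regret at most $\varepsilon$ from $m$ samples.

Call a joint distribution *admissible* if it has the form $Q(x,j)=\phi(x)w_jf_j(x)$ with $f\in\mathcal F$, $\phi\ge0$ and $w\ge0$. The guarantee of $\mathcal A$ holds for every admissible $Q$. For $w>0$ this follows from Definition 1. Otherwise, restrict $\phi$ to a large finite set, increase $w$ slightly and normalize. This approximates $Q$ in total variation, and the expected regret of a fixed learner is continuous in total variation.

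In particular, the problem with labels in $\{i,j\}$, posterior $u=f_i/(f_i+f_j)$ for class $i$, and any marginal is admissible.

**Lemma 1** *For each pair $i\ne j$ there are $\tau\in(0,1)$, $\Delta>0$ and signs $s(a)$, depending only on $C,i,j$, with the following property. If $p_i=u$, $p_j=1-u$ and $s(a)(u-\tau)<0$, then $D_C(p,a)\ge\Delta|u-\tau|$.*

*Proof* On this edge, $h_C$ is a concave piecewise linear function $h(u)$. It is not affine, since a decision optimal at $1/2$ would then be optimal at both ends. Let $\tau$ be a point where its slope drops, from $\bar s+\Delta$ to $\bar s-\Delta$. Put $s(a)=+1$ if $c_{ai}-c_{aj}\le\bar s$, and $s(a)=-1$ otherwise.

If $s(a)=-1$ and $u>\tau$, the cost of $a$ is at least $h(\tau)+\bar s(u-\tau)$, while $h(u)\le h(\tau)+(\bar s-\Delta)(u-\tau)$. The other case is symmetric. ∎

Our lower bounds use a standard consequence of Fano's inequality. Let $\sigma$ be uniform on $\{\pm1\}^d$. If its coordinates can be guessed from data $Z$ with average error probability at most $1/4$, then

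$$I(\sigma;Z)\ge d\,(\log2-H(1/4))\ge d/8,\tag{3}$$

where $H$ is the binary entropy in nats. For samples that are independent given $\sigma$, the information is at most the sum of their expected divergences from any fixed reference laws.

Let $\mathcal G_{ij}=\{\log(f_i/f_j):f\in\mathcal F\}$. This family is closed under adding constants.

**Lemma 2** *There is a constant $K_0$ such that the following holds for $K_0\varepsilon\le t\le1$. Let $x_1,\dots,x_d$ be points and $\theta\in\mathbb R$. Suppose that for every $\sigma\in\{\pm1\}^d$ some $g_\sigma\in\mathcal G_{ij}$ satisfies $\sigma_l(g_\sigma(x_l)-\theta)\ge t/2$ for all $l$. If $t<1$, suppose also that $|g_\sigma(x_l)-\theta|\le4t$. Then*

$$d\le Kmt^2\qquad\text{and}\qquad d\le K(\varepsilon mt+\log(m+1)).$$

*Proof* After adding a constant, assume $\theta=\log(\tau/(1-\tau))$. The two-class posteriors then satisfy $ct\le\sigma_l(u_\sigma(x_l)-\tau)\le t$.

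Draw each observation uniformly from the $d$ points with probability $\lambda$, and let it be $x_1$ otherwise. By Lemma 1, the decisions of $\mathcal A$ guess $\sigma$ with average error at most $\varepsilon/(\lambda\Delta ct)$. This is at most $1/4$ when $\lambda\ge K_0\varepsilon/t$, for a suitable $K_0$.

Reveal which of the two components produced each sample. Each sample of the first kind contributes information at most $t^2/(\tau(1-\tau))$, by comparison with the constant posterior $\tau$. For the remaining samples the number of labels equal to $i$ is sufficient, so together they contribute at most $\log(m+1)$. By (3),

$$d/8\le K\lambda mt^2+\log(m+1),$$

and the last term is absent when $\lambda=1$. Take $\lambda=1$ and then $\lambda=K_0\varepsilon/t$. ∎

A single point satisfies the hypotheses on $g_\sigma$ for every $t$. Taking $t$ to be a small multiple of $m^{-1/2}$ contradicts the first bound unless $K_0\varepsilon>t$. Hence

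$$r_C(m)\ge c/\sqrt m.\tag{4}$$

From now on we take $\varepsilon=2r_C(m)$.

## 3 Estimating posteriors from decisions

In Sects. 3.1 and 3.2 the data come from the two-class problem for a fixed pair, say $\{1,2\}$, with marginal $\nu$ and posterior $u$. A *query* at $(x,\theta)$ asks for the sign of $u(x)-\theta$. An answer $s$ has *penalty* $|u(x)-\theta|$ if $s(u(x)-\theta)<0$, and zero otherwise.

### 3.1 Localized decisions

The first step combines class-dependent rejection sampling (Zadrozny et al. 2003) with a change of the marginal.

**Lemma 3** *There is $\varepsilon_1=K\varepsilon$ with the following property. Let $B\subseteq\mathcal X$ and $\theta\in(0,1)$, and let $M\ge1/\min(\theta,1-\theta)$ be an integer. From $KMm$ samples and one call to $\mathcal A$, one can answer all queries $(x,\theta)$, $x\in B$, so that*

$$E\int_B\mathrm{penalty}\;d\nu\le\varepsilon_1\big(\nu(B)+1/M\big).$$

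*Proof* Accept samples of class 1 with probability $w_1=\tau(1-\theta)$, and samples of class 2 with probability $w_2=(1-\tau)\theta$. The acceptance probability at $x$ is $z=w_1u+w_2(1-u)$. The posterior $u'$ of an accepted sample satisfies

$$z\,(u'-\tau)=\tau(1-\tau)(u-\theta).\tag{5}$$

Put $Z=\int_Bz\,d\nu\le\nu(B)$. We may assume $Z>0$.

To produce one training sample, inspect $M$ fresh samples and keep the first that is accepted and lies in $B$. If there is none, take the next accepted sample from a separate reserve, wherever it lies.

With an unlimited reserve, this produces independent samples from an admissible distribution with posterior $u'$. On $B$, its marginal is at least $(\lambda/Z)\,z\,d\nu$, where

$$\lambda=1-(1-Z)^M\ge\frac{MZ}{1+MZ}.$$

Run $\mathcal A$ on $m$ such samples and answer with $s(\hat a(x))$. Regret is nonnegative outside $B$, so Lemma 1 and (5) bound the expected penalty by

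$$\frac{\varepsilon Z}{\lambda\Delta\tau(1-\tau)}\le K\varepsilon\,(\nu(B)+1/M).$$

Finally, $z\ge\min(\tau,1-\tau)/M$. A reserve of $KMm$ samples therefore contains at least $2m$ accepted samples on average. By Chebyshev's inequality it contains fewer than $m$ with probability at most $2/m$. Arbitrary answers on this event add at most $2\nu(B)/m$, which is at most $K\varepsilon\nu(B)$ by (4). ∎

### 3.2 Halving the error

Let $t=2^{-k}$, and let $q$ be an estimate of $u$ with values in $t\mathbb Z\cap[0,1]$. We improve it by a search with growing steps, in the spirit of Bentley and Yao (1976). The search is defined for all $x$ simultaneously.

- Round $0$ has level $0$. It queries $\theta_0=q(x)$ and receives an answer $s_0$.
- Round $j\ge1$ has level $\ell=\lfloor(j-1)/4\rfloor$. It queries the first multiple $\theta_j$ of $2^\ell t$ strictly beyond $\theta_{j-1}$ in the direction $s_0$.
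- The search at $x$ ends in the first round $T$ whose answer differs from $s_0$. It returns $q'(x)=\theta_{T-1}$.

Queries at $0$ and $1$ are answered correctly without data. So the search stays in $[0,1]$ and ends by level $k$.

In each round, group the points that are still searching by their threshold. At level $\ell$ there are fewer than $2^{k-\ell}$ thresholds inside $(0,1)$. Apply Lemma 3 to each group with $M=\lceil2^{k-\ell/2}\rceil\ge2^{k-\ell}$. All groups of a round share one fresh batch of samples. Summing over the levels, the search uses at most $Km/t$ samples.

**Lemma 4** *Suppose that $q$ is independent of these batches, $\varepsilon_1\le t/40$ and $E\int|u-q|\,d\nu\le12t$. Then $E\int|u-q'|\,d\nu\le6t$.*

*Proof* Fix $x$. Let $W$ be the sum of its penalties and $\ell$ the level of its last round. Every earlier level contains at least three steps of full length, so

$$|q'-q|\ge3(2^\ell-1)t.\tag{6}$$

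The answer at $q'$ was $s_0$. If its penalty is zero, then $q'$ lies between $q$ and $u$. Otherwise its penalty is $|u-q'|$. In both cases $|q'-q|\le|u-q|+W$. Since $\ell\le2^\ell-1$, the number of queries satisfies

$$T+1\le5+4\ell\le5+\frac{4(|u-q|+W)}{3t}.\tag{7}$$

We also have

$$|u-q'|\le\tfrac13|u-q|+t+W.\tag{8}$$

This is immediate if the answer at $q'$ was penalized. Otherwise, by (6), the last step has length at most $2^\ell t\le|u-q|/3+t$. Either $u$ lies within that step, or it lies beyond $\theta_T$ and the last answer has penalty $|u-\theta_T|$. This proves (8).

Put $\bar W=E\int W\,d\nu$, which is finite. Apply Lemma 3 conditionally on the earlier rounds, and sum over groups and rounds. The terms $\nu(B)$ add up to $\int(T+1)\,d\nu$. The terms $1/M$ add up to at most $1+4\sum_{\ell\ge0}2^{-\ell/2}<15$. With (7),

$$\bar W\le\varepsilon_1\Big(20+\frac{4(12t+\bar W)}{3t}\Big)\le\frac{9t}{10}+\frac{\bar W}{30}.$$

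Hence $\bar W\le t$, and (8) gives the bound $4t+t+t$. ∎

Start from $q=0$ and apply the search with $t=1,1/2,1/4,\dots$. Each output satisfies the error hypothesis for the next search. All searches down to scale $t$ use at most $K_1m/t$ samples, for a constant $K_1$.

Given $n'\ge1$ samples, continue while $t\ge\max(40\varepsilon_1,K_1m/n')$. The final estimate satisfies

$$E\int|u-\hat u|\,d\nu\le K\Big(\varepsilon+\frac m{n'+1}\Big).\tag{9}$$

If no search can be run, or if $n'=0$, then (9) holds trivially.

### 3.3 The multiclass estimate

*Proof of Theorem 1* For each pair $i<j$, compute $\hat u_{ij}$ from the samples with labels in $\{i,j\}$. Their number $n'$ is binomial with parameters $n$ and $\pi=P(Y\in\{i,j\})$, and their marginal is $d\nu=(f_i+f_j)\,d\mu/\pi$.

Put $R_{ij}(p)=p_i-\hat u_{ij}(x)(p_i+p_j)$. Since $E[1/(n'+1)]\le1/(n\pi)$, inequality (9) gives

$$E|R_{ij}(f(X))|\le K(\pi\varepsilon+m/n).$$

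As in pairwise coupling (Wu et al. 2004), let $\hat p(x)$ minimize $\sum_{i<j}|R_{ij}|$ over the simplex. For probability vectors $p$ and $y$,

$$p_iy_j-p_jy_i=R_{ij}(p)(y_i+y_j)-R_{ij}(y)(p_i+p_j),\qquad p_i-y_i=\sum_j(p_iy_j-p_jy_i).$$

Therefore

$$\|f-\hat p\|_1\le2\sum_{i<j}\big(|R_{ij}(f)|+|R_{ij}(\hat p)|\big)\le4\sum_{i<j}|R_{ij}(f)|,$$

and taking expectations proves (1). ∎

The estimator uses the model only through $\mathcal A$ and its guarantee, and it calls $\mathcal A$ at most $K/\varepsilon$ times.

## 4 Cross entropy analysis

### 4.1 Decision regret bounds the size of the model

For $0<\eta\le1$ put $\Lambda=\lceil2\log(1/\eta)\rceil$, and let $[\cdot]$ denote clipping to $[-\Lambda,\Lambda]$. A partition of $\mathcal F$ is *$\eta$-fine* on $S\subseteq\mathcal X$ if, within each part, $[\log(f_i(x)/f_j(x))]$ varies by at most $2\eta$ for all $x\in S$ and all $i,j$.

We use the quasipolynomial Sauer-Shelah-Perles lemma of Alon et al. (2021). Consider a class of partial maps from a set of $N\ge2$ elements to $\{\pm1\}$. Suppose that every subset on which all fully defined sign patterns occur has at most $d$ elements. Then the class can be split into at most $\exp(Kd\log^2N)$ parts, in each of which no two maps take opposite signs at any element.

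**Lemma 5** *Let $m\le n$, $n\ge2$ and $K_0\varepsilon\le1$. Let $\eta$ be the smallest power of two that is at least $K_0\varepsilon$. On every set $S$ of at most $n+1$ points, the model has an $\eta$-fine partition with at most $\exp(K\varepsilon m\log^4n)$ parts.*

*Proof* It suffices to treat one family $\mathcal G_{ij}$ and then intersect the partitions. For $t=1,1/2,\dots,\eta$, let $\mathcal J_t$ consist of the intervals $[lt,(l+1)t]$, $l\in\mathbb Z$, contained in $[-\Lambda-2t,\Lambda+2t]$.

Each $g\in\mathcal G_{ij}$ defines a partial map on $S\times\mathcal J_t$. Its value at $(x,J)$ is $+1$ if $g(x)\ge\max J$, and $-1$ if $g(x)\le\min J$. A part *straddles* $(x,J)$ if both signs occur there. We refine the partition scale by scale, so that after scale $t$ no part straddles an element of $S\times\mathcal J_t$.

Let $t<1$, and suppose that a part from scale $2t$ straddles $(x,J)$. The interval of $\mathcal J_{2t}$ containing $J$ has both neighbors in $\mathcal J_{2t}$, and neither is straddled. So all values $g(x)$ in the part lie within $4t$ of the midpoint of $J$.

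Lemma 2 therefore applies at every scale, including $t=1$. A set shattered by a part has at most $K(\varepsilon mt+\log n)$ elements with any given $J$.

By (4), $\Lambda$ and the number of scales are at most $K\log n$, and $|S\times\mathcal J_t|\le Kn^2$. Also $|\mathcal J_t|\le K(\log n)/t$. A shattered set thus has at most $K\log n\,(\varepsilon m+t^{-1}\log n)$ elements. Apply the cited lemma within each part and sum over the scales. The logarithm of the final number of parts is at most

$$K(\varepsilon m+1/\eta)\log^4n.$$

By (4), $1/\eta\le K\varepsilon m$. Finally, two clipped values more than $2\eta$ apart would straddle an interval of $\mathcal J_\eta$, so the partition is $\eta$-fine. ∎

### 4.2 From partitions to estimates

The next lemma uses the progressive mixture method (Yang and Barron 1999). See Bilodeau et al. (2023) for the role of empirical covers in conditional density estimation.

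**Lemma 6** *Suppose that every set of at most $n+1$ points has an $\eta$-fine partition with at most $e^\Gamma$ parts. Then some estimator satisfies, under every joint distribution,*

$$E\,\mathrm{KL}(p\|\hat p)\le2\inf_{f\in\mathcal F}E\,\mathrm{KL}(p\|f)+K\eta^2+\Gamma/n.$$

*Proof* Define a probability vector by $\tilde f_j\propto\max(f_j,e^{-\Lambda}\max_if_i)$. The normalizer is at most $1+L\eta^2$, so $\mathrm{KL}(p\|\tilde f)\le\mathrm{KL}(p\|f)+L\eta^2$.

Also $\tilde f_j\propto\exp(\min_i[\log(f_j/f_i)])$. Given $S$, choose one map $\tilde f$ from each part to form a list $\mathcal Q_S$. Every $f$ then has a representative $q\in\mathcal Q_S$ with $|\log(\tilde f_j/q_j)|\le4\eta$ on $S$. In particular $\|\tilde f-q\|_1\le K\eta$ there. Using $\mathrm{KL}(q\|\tilde f)\ge0$ and Pinsker's inequality, on $S$ we get

$$\mathrm{KL}(p\|q)-\mathrm{KL}(p\|\tilde f)\le\sum_j(p_j-q_j)\log\frac{\tilde f_j}{q_j}\le4\eta\|p-\tilde f\|_1+K\eta^2\le\mathrm{KL}(p\|\tilde f)+K\eta^2.\tag{10}$$

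To predict at $X_{n+1}$, take $S=\{X_1,\dots,X_{n+1}\}$ and the uniform prior on $\mathcal Q_S$. Let $\hat p^{(s)}$ be the Bayes predictive distribution after the first $s$ labels. Output the average of $\hat p^{(0)},\dots,\hat p^{(n)}$.

Exchanging samples $s+1$ and $n+1$ leaves $S$ unchanged. By convexity, the expected log loss is therefore at most

$$\frac1{n+1}E\sum_{s=0}^n-\log\hat p^{(s)}_{Y_{s+1}}(X_{s+1}).$$

The sum is minus the logarithm of the mixture likelihood. It exceeds the total log loss of any $q\in\mathcal Q_S$ by at most $\Gamma$. Choose the representative of $f$, which does not depend on the labels. Subtracting the conditional entropy of $Y$ and applying (10) proves the claim. ∎

*Proof of Theorem 2* If $K_0\varepsilon>1$, the uniform estimate has risk at most $\log L\le K\varepsilon^2$. Otherwise Lemmas 5 and 6 give the remainder $K(\varepsilon^2+\varepsilon m\log^4n/n)$, which is at most the stated one. ∎

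## 5 Comparing cost matrices

### 5.1 Nested normal sets

For $w\in[0,1]^L$ with $w\ne0$, let $C_w$ have rows $w\circ c_a$. The following lemma needs an argument because the classes with $w_j>0$ may be rare.

**Lemma 7** *Inequality (2) holds with $C'=C_w$.*

*Proof* Fix a point $x_0$. Draw $m$ samples and keep each with probability $w_Y$. Replace each rejected sample by $x_0$, with a label drawn from a probability vector $\pi$.

If $\pi\propto w\circ f(x_0)$, the resulting distribution is admissible. The $C$-regret of any rule under it is at least its $C_w$-regret under the original distribution, because $D_C(w\circ p,a)=D_{C_w}(p,a)$. So $\mathcal A$ returns a rule with expected $C_w$-regret at most $\varepsilon$.

Run this for every $\pi$ in an $m^{-2}$-net of the simplex in total variation, of size at most $(Km^2)^L$. One of the resulting rules has expected regret at most $\varepsilon+1/m$. Select the rule with the least empirical cost on $m$ further samples. By Hoeffding's inequality, selection adds at most $K\sqrt{\log(2m)/m}$. ∎

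*Proof of Theorem 3(a)* We first find a finite set $\mathcal W$ of weight vectors with the following property: at every positive point $p$ of a facet of $C'$, some $h_{C_w}$ with $w\in\mathcal W$ is not differentiable. Let $v'$ be the normal of the facet.

Suppose that $v'$ has only two nonzero entries, at $i$ and $j$. Then $p_i/p_j$ is constant on the facet. Choose $w$ supported on $\{i,j\}$ so that $w\circ p$ is proportional to the kink $(\tau,1-\tau)$ of Lemma 1.

Otherwise write $v'\circ p=\lambda\,v\circ q$, where $q$ lies in a facet of $C$ with normal $v=c_a-c_b$, oriented so that $\lambda>0$. The vector $v$ has at least three nonzero entries, so by regularity it has no zero entry. Put $w_j=v'_j/v_j$. Then $w\circ p=\lambda q$, so $w\ge0$, and the distinct rows $w\circ c_a$ and $w\circ c_b$ are both optimal at $p$.

In both cases $w$ depends only on the facets involved. Rescale each $w$ into $[0,1]^L$ and add the all-ones vector. This gives $\mathcal W$.

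Let $\bar C$ have as decisions the tuples $\bar a=(a_w)_{w\in\mathcal W}$, with rows $\sum_w w\circ c_{a_w}$. Then

$$h_{\bar C}=\sum_wh_{C_w},\qquad D_{\bar C}(p,\bar a)=\sum_wD_{C_w}(p,a_w).$$

A sum of concave functions is not differentiable where one of its terms is not. Hence the interior of a cell of $\bar C$ meets no facet of $C'$, and every cell of $\bar C$ lies in a cell of $C'$.

The set $O$ where a given $\bar a$ is optimal is convex. If it is nonempty, take a cell of $\bar C$ containing a relative interior point of $O$. On $O$, the regret of that cell's decision is linear and nonnegative. It vanishes at this point, so it vanishes on all of $O$. Thus $O$ lies in that cell, and some decision $\psi(\bar a)$ of $C'$ is optimal throughout $O$. If $O$ is empty, choose $\psi(\bar a)$ arbitrarily.

The functions $D_{C'}(\cdot,\psi(\bar a))$ and $D_{\bar C}(\cdot,\bar a)$ are nonnegative and linear on each cell of $\bar C$. The first vanishes wherever the second does. Comparing them at the finitely many vertices of the cells gives

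$$D_{C'}(p,\psi(\bar a))\le K\sum_wD_{C_w}(p,a_w).$$

Learn each $a_w$ by Lemma 7, from the same $2m$ samples, and apply $\psi$. ∎

### 5.2 A family of models

Fix $0<\alpha\le\beta$ and a small nonzero vector $z$ with zero sum and $\|z\|_2\le1$. For each $t=1/2,1/4,\dots$, take a block $\mathcal X_t$ with $|\mathcal X_t|\asymp t^{-\beta}$, and let $\mathcal X$ be the disjoint union of the blocks.

Give each $x\in\mathcal X_t$ a base vector $p(x)$, and put $p_\pm(x)=p(x)\pm tz$. All these vectors will lie in a fixed compact subset of the open simplex. We take $z$ so small that each log-ratio differs by at most $t$ between $p_+(x)$ and $p_-(x)$. The model consists of all maps

$$f(x)\propto w\circ p_{\sigma(x)}(x),\qquad w>0,\quad\sigma\in\{\pm\}^{\mathcal X}.$$

Break ties between decisions by least index. Call $x$ *sensitive* for $(C,w)$ if the optimal decisions at $w\circ p_+(x)$ and $w\circ p_-(x)$ differ.

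**Lemma 8** *In such a model:*

1. *$e(n)\asymp n^{-1/(\beta+2)}$.*
2. *If $\max_\pm D_{C'}(p_\pm(x),a)\ge ct$ for all $t$, $x\in\mathcal X_t$ and $a$, then $r_{C'}(n)\asymp n^{-1/(\beta+2)}$.*
3. *If for every $w>0$ and every $t$ at most $Kt^{-\alpha}$ points of $\mathcal X_t$ are sensitive for $(C,w)$, then $r_C(n)\le Kn^{-1/(\alpha+2)}$.*

*Proof* For the lower bounds in 1 and 2, take $w$ constant, $\mu$ uniform on $\mathcal X_t$, and uniform random signs on that block. The sample carries information at most $Knt^2$ about the signs. An estimation error below a small multiple of $t$ would allow them to be guessed with average error at most $1/4$. In case 2, so would a regret of that size. By (3), this requires $t^{-\beta}\le Knt^2$, which fails when $t$ is a small multiple of $n^{-1/(\beta+2)}$.

For the upper bounds, partition the model according to two sets of data: the signs in the blocks with $t\ge\eta$, and the numbers $\log(w_i/w_j)$, clipped to $[-\Lambda-K,\Lambda+K]$ and grouped into intervals of length $\eta$. This partition is $\eta$-fine on $\mathcal X$, with $\Gamma\le K\eta^{-\beta}$. Apply Lemma 6 with $\eta=n^{-1/(\beta+2)}$, followed by Pinsker's inequality and $r_{C'}\le e$.

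For 3, fix $\eta\le1$. In the blocks with $t<\eta$, replace both $p_\pm(x)$ by the point nearest to $p(x)$ in a fixed $\eta$-net of the compact set. This changes each coordinate by a factor $\exp(O(\eta))$. Hence, for all $w$ and $\sigma$, the optimal rule for the modified vectors has regret at most $K\eta$.

At most $K\eta^{-\beta-L}$ distinct vectors remain. Their optimal decisions are determined by the signs of $K\eta^{-\beta-L}$ linear forms in $w$, and $N$ linear forms on $\mathbb R^L$ have at most $(KN)^L$ sign patterns. Given the pattern, the rule depends only on $\sigma$ at the sensitive points with $t\ge\eta$. There are at most $K\eta^{-\alpha}$ such points.

So there are at most $\exp(K\eta^{-\alpha})$ rules in all. Minimizing the empirical cost over them gives expected regret at most $K(\eta+\sqrt{\eta^{-\alpha}/n})$. Take $\eta=n^{-1/(\alpha+2)}$. ∎

### 5.3 Non-nested normal sets

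We place all base vectors on a small piece of the boundary of $C'$. Every shifted boundary of $C$ that meets this piece crosses it at an angle, and so passes close to only a few of them.

*Proof of Theorem 3(b)* Here $L\ge3$, since for $L=2$ the set $\mathcal N(C)$ is the whole zero-sum line.

As $\mathcal N(C)$ is closed, some facet of $C'$ has a relative interior point $p^*$ with $v'\circ p^*\notin\mathcal N(C)$, where $v'$ is its normal scaled to unit length. Choose $\rho>0$ and a neighborhood $V$ of $p^*$ in the open simplex such that:

- $\xi\circ p\notin\mathcal N(C)$ whenever $p\in V$ and $\xi$ is within $\rho$ of $v'$ or $-v'$;
- on $V$, the function $h_{C'}$ is the minimum of the two linear costs that define the facet.

Take a small ball $U$ in the facet around $p^*$, and a small zero-sum $z$ with $v'\cdot z>0$, so that $U+[-1,1]z$ has compact closure in $V$.

Let $\Xi$ be the set of unit vectors at distance at least $\rho$ from $\pm v'$. The linear span of $U$ is $v'^\perp$, so $\sup_{p\in U}|\xi\cdot p|\ge c$ for all $\xi\in\Xi$. An affine function with this property either has slope bounded below along $U$, or stays bounded away from zero on $U$. Hence, for $p$ uniform on $U$,

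$$P(|\xi\cdot p|\le2t)\le Kt\qquad(\xi\in\Xi).$$

Put $\beta=\alpha+1$, and draw the $\lceil t^{-\beta}\rceil$ base vectors of $\mathcal X_t$ independently and uniformly from $U$. Apply Chernoff's bound to each element of a $t$-net of $\Xi$, of size at most $(3/t)^L$. Since $\log(3/t)\le Kt^{-\alpha}$, with positive probability every net vector $\xi$ has at most $Kt^{-\alpha}$ base vectors with $|\xi\cdot p(x)|\le2t$. Fix such a choice for each $t$. Then

$$\#\{x\in\mathcal X_t:|\xi\cdot p(x)|\le t\}\le Kt^{-\alpha}\qquad\text{for all }\xi\in\Xi.\tag{11}$$

Suppose that $x\in\mathcal X_t$ is sensitive for $(C,w)$. For some $\tilde p$ between $p_-(x)$ and $p_+(x)$, the vector $w\circ\tilde p$ is then proportional to a point of a facet of $C$. Let $v$ be its normal, and put $\xi=(v\circ w)/\|v\circ w\|_2$.

We have $\xi\circ\tilde p\in\mathcal N(C)$, so $\xi\in\Xi$. We also have $\xi\cdot\tilde p=0$, so $|\xi\cdot p(x)|\le t$. For fixed $w$ there is one vector $\xi$ per facet. By (11) and part 3 of Lemma 8, $r_C(n)\le Kn^{-1/(\alpha+2)}$.

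On $V$, the function $h_{C'}(p)$ is linear minus a positive multiple of $|v'\cdot p|$. So for every decision $a$,

$$\sum_\pm D_{C'}(p_\pm(x),a)=2h_{C'}(p(x))-\sum_\pm h_{C'}(p_\pm(x))\ge ct.$$

Parts 1 and 2 of Lemma 8 now give the rates of $e$ and $r_{C'}$.

Finally, Theorem 1 gives $cn^{-1/(\alpha+3)}\le r_C(m)+m/n$. Taking $n$ to be a large multiple of $m^{(\alpha+3)/(\alpha+2)}$ yields $r_C(m)\ge cm^{-1/(\alpha+2)}$. ∎

### 5.4 Particular cost matrices

**Corollary 1**

1. *Let $C$ be the MAP matrix and let $C'$ be standard. Case (a) of Theorem 3 holds if $C'$ is class-weighted, and case (b) holds otherwise.*
2. *Inequality (2) holds when $C'$ is the MAP matrix and $C$ is any separating matrix.*
3. *Let $L=3$, and let $C$ be the MAP matrix with an added reject decision of cost $\gamma\in(0,1/2)$. Then (2) holds for every $C'$.*

In the sense of (2), ordinary classification is thus the easiest separating problem, and classification with rejection is a hardest three-class problem.

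*Proof* 1. The normal set of the MAP matrix consists of the zero-sum vectors with at most two nonzero entries. We must show that all facet normals of $C'$ have two nonzero entries exactly when $C'$ is class-weighted. Class-weighted matrices clearly have this property.

Conversely, assume the property. The normal between adjacent cells $a$ and $b$ is nonzero at $a$ and $b$, so $c'_{aj}=c'_{bj}$ for all other $j$.

Fix $j$, and let $i$ be a neighbor of its cell. In the relative interior of the face $p_j=0$ we have $(c'_j-c'_i)\cdot p=c'_{ji}p_i>0$, so $j$ is not optimal there. For any $a,b\ne j$, join points near the vertices $a$ and $b$ by a segment in that relative interior. A small generic perturbation into the open simplex avoids the cell of $j$, and passes from cell $a$ to cell $b$ through adjacent cells. Hence $c'_{aj}=c'_{bj}$.

2. The proof of Theorem 3(a) used its two hypotheses only for facets of $C'$ whose normal has three or more nonzero entries.

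3. The facets are the segments $p_a=1-\gamma$. For $a=1$, the vector $v\circ p$ is proportional to $(-\gamma,p_2,p_3)$ with $p_2+p_3=\gamma$. Up to scaling and permutation, these are all the zero-sum vectors in $\mathbb R^3$. ∎

### 5.5 Attainable rates and the separation condition

*Proof of Theorem 4* In the model of Sect. 5.2, take $p^*$ uniform and $z$ a small multiple of $(1,-1,0,\dots,0)$. In block $\mathcal X_t$, put $B=\lceil t^{\alpha-\beta}\rceil\le1/t$. Use each base vector $p^*+sz$, for $s=1/B,2/B,\dots,1$, exactly $\lceil t^{-\alpha}\rceil$ times.

For any $C$ and $w$, each decision is chosen at $w\circ(p^*+sz)$ on an interval of values of $s$. So there are at most $K$ change points. Each lies within $t$ of at most three of the values $l/B$. Hence at most $Kt^{-\alpha}$ points of $\mathcal X_t$ are sensitive. Lemma 8 gives the rate of $e$ and the upper bound for $r_C$.

The $\lceil t^{-\alpha}\rceil$ points that share a base vector meet the shattering conditions of Lemma 2 for the pair $\{1,2\}$, at a scale $t'\asymp t$. Thus either $r_C(m)\ge ct$ or $t^{-\alpha}\le Kmt^2$. Take $t$ to be a small multiple of $m^{-1/(\alpha+2)}$. ∎

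The hypothesis of Theorem 1 is also necessary.

**Proposition 1** *If $C$ is not separating, there is a model with $r_C(n)\to0$ and $\inf_ne(n)>0$.*

*Proof* Let $a$ be optimal for classes 1 and 2, and hence on the edge between them. On $\mathcal X=\mathbb N$ take the scores $(x+\sigma(x),x,0,\dots,0)$, with arbitrary signs and free biases. For zero bias, changing $\sigma(x)$ changes the posterior at $x$ by at least a constant. A uniform marginal on many more than $n$ points gives $e(n)\ge c$.

If $L=2$, then $a$ is always optimal. Otherwise fix $\eta\in(0,1/2)$. For each bias there is a window of $K\log(1/\eta)$ consecutive integers with two properties. To its left, the posterior is within $\eta$ of a fixed vector. To its right, the posterior is within $\eta$ of the edge.

Some rule that is constant on each side of the window therefore has regret at most $K\eta$. For fixed $\eta$, such rules produce $O(n)$ patterns on $n$ points. Minimizing the empirical cost over them gives $\limsup_nr_C(n)\le K\eta$. ∎

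## 6 Conclusions

In a softmax model with free biases, concentrating on the boundaries of a separating cost matrix saves at most a factor of order $1/\varepsilon$ in distribution-free minimax sample size, and there are models where it saves that much. This limit applies to every method, including the minimization of tailored Bregman divergences. For a regular cost matrix, the logit normals of its boundaries determine whether the saving always carries over to a second matrix, or can be lost entirely.

Three questions remain open. We have not classified non-regular matrices with nested normal sets, a case that needs at least four classes. We do not know whether the logarithms in Theorems 2 and 3(a) are necessary. Finally, the reductions change the marginal of the observations, so they do not settle the comparison for a fixed marginal.
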